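\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L_2}
\newcommand{\BB}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lim}{\operatorname{Lim}}

\title{Stochastic Volterra Sweeping Processes under\\ Measure-of-Noncompactness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the existence of weak solutions for Volterra sweeping processes with a set-valued drift and multiplicative noise in a separable Hilbert space, under a measure-of-noncompactness condition on the coefficients. The question was raised by Jourani, Narv\'aez and Vilches. Convex moving sets need neither interior points nor compactness. The theorem also covers arbitrary maximal monotone operators, and prox-regular moving sets with a cone condition. Its hypothesis is a single one-sided inequality along weakly convergent sequences, which contains ball-compactness, set-contractivity and monotonicity. The result is sharp. For a given convex constraint and a given modulus in that inequality, all problems are solvable if and only if the constraint is ball-compact or the modulus satisfies Osgood's condition. Moreover, the noncompactness of the diffusion must be measured in the Hilbert--Schmidt norm: we construct a driftless equation without weak solutions whose coefficient has relatively compact range in the operator norm. An application to a fishery model with environmental noise is given.
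\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau} describes a state that is pushed along by a moving subset $C(t)$ of a Hilbert space $\HH$. When noise is added, it becomes a stochastic differential equation reflected in a time-dependent domain. We study the version with memory and a set-valued drift,
\begin{equation}\label{P}
\left\{
\begin{aligned}
dX_t&\in\Big(-A(t)X_t+F(t,X_t)+\int_0^t g(t,s,X_s)\,ds\Big)dt+\sigma(t,X_t)\,dW_t,\qquad t\in I,\\
X_0&=x_0\in C(0).
\end{aligned}
\right.
\end{equation}
Here $I=[0,T]$, $W$ is a cylindrical Wiener process, and $A(t)=N(C(t);\cdot)$ is the normal cone to $C(t)$. We also allow $A(t)$ to be a fixed maximal monotone operator.

Peano's theorem is false in infinite dimensions \cite{Godunov}, so continuity of the coefficients must be supplemented by some compactness. Ambrosetti \cite{Ambrosetti} introduced measures of noncompactness for this purpose, and Bothe \cite{Bothe} applied them to multivalued perturbations of accretive operators. For deterministic Volterra sweeping processes, P\'erez-Aros, Torres-Valdebenito and Vilches \cite{PTV} proved existence when the sets $C(t)$ are ball-compact. Jourani, Narv\'aez and Vilches \cite{JNV} showed that this can be replaced by the estimate $\beta(F(t,S))\le k(t)\beta(S)$ on bounded sets $S$, where $\beta$ is the Hausdorff measure of noncompactness. They later treated one-sided Lipschitz perturbations \cite{JNV2}. In the last section of \cite{JNV} they ask for a stochastic theory under measure-of-noncompactness conditions, and report that the problem appears to be open.

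The theory of stochastic sweeping processes builds on the work of Tanaka \cite{Tanaka} and Saisho \cite{Saisho} on reflected diffusions. It was developed by Bernicot and Venel \cite{BV}, by Castaing, Monteiro Marques and Raynaud de Fitte \cite{CMR}, and recently by Garrido, Kazi-Tani and Vilches \cite{GKV}, under interiority assumptions on the moving sets. For maximal monotone operators, R\u{a}\c{s}canu \cite{Rascanu} uses interiority relative to an auxiliary space, and Garrido, P\'erez-Aros and Staudigl \cite{GPS} pass to the affine hull of the domain. The constraints in both applications of \cite{JNV} have empty interior and span the whole space.

For non-Lipschitz coefficients in a Hilbert space, existence is usually obtained in one of two ways. One uses a compact semigroup or embedding, as in G\k{a}tarek and Go{\l}dys \cite{GG}. The other uses a two-point estimate, such as monotonicity \cite{KR} or the Osgood-type continuity condition of Jakubowski, Kamenskii and Raynaud de Fitte \cite{JKR}. A condition on $\beta$ provides neither. Nor can the fixed-point argument of \cite{JNV} be repeated in a space of adapted processes. It would produce a strong solution, and Barlow \cite{Barlow} showed that there may be none even on the real line. To our knowledge, weak existence under a condition on $\beta$ alone was not known even for $A=0$ and $g=0$.

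We solve the problem for all convex Lipschitz moving sets, and for prox-regular ones under a cone condition when the coefficients are bounded. Theorem~\ref{thm:main} gives a weak solution whenever
\[
2\langle v_n,x_n-x\rangle+\|\sigma(t,x_n)-\bar\sigma\|_2^2\le k(t)\,\omega(|x_n-x|^2)+o(1)
\]
for all $x_n\in C(t)$ and $v_n\in F(t,x_n)$ with $x_n\rightharpoonup x$ and $\sigma(t,x_n)\rightharpoonup\bar\sigma$, where $\omega$ is an Osgood modulus. Both alternatives of \cite{JNV} imply this inequality. Theorem~\ref{thm:dichotomy} is a converse: for every convex set that is not ball-compact and every non-Osgood modulus, some problem has no solution. Theorem~\ref{thm:noise} shows that the noise alone can destroy existence.

Our approach is to compare an approximate solution with the reflection of a finite-dimensional part of its own input. For a convex set, the noise in this part is taken along finitely many chords of the set. In those directions the Skorokhod map is continuous, so the comparison processes are tight. The coordinate projections of $\HH$ do not commute with the normal cone, but we show that this does not matter along a suitable subsequence. An Osgood argument then gives tightness. Comparison with a compact or tight family is an idea we take from \cite{Bothe,JKR}, and the pathwise estimates adapt those of \cite{Tanaka,Saisho,Rascanu}. The form of our hypothesis is suggested by the operators of class $(S_+)$ \cite{Browder} and by existence theorems for sums of dissipative and condensing fields \cite{Schmidt}.

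Sections~\ref{sec:prel} and~\ref{sec:hyp} fix the notation and the hypotheses. Section~\ref{sec:lemmas} analyses the compactness condition and constructs the reflection of an It\^o process. Section~\ref{sec:exist} proves the existence theorem, and Section~\ref{sec:sharp} its optimality. Section~\ref{sec:fish} treats the fishery model, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical preliminaries}\label{sec:prel}

Let $\HH$ and $U$ be real separable Hilbert spaces. We write $|\cdot|$ for the norm of $\HH$, $\BB$ for its closed unit ball, and $\|\cdot\|_\infty$ for the uniform norm on $I$. The space of Hilbert--Schmidt operators from $U$ to $\HH$ is $\LL$, with norm $\|\cdot\|_2$. We fix an orthonormal basis of $\HH$. The projection onto the span of its first $j$ vectors is $P_j$, and $Q_j=\Id-P_j$. If $j\ge\dim\HH$, then $P_j=\Id$.

For a bounded set $S$, the number $\beta(S)$ is the infimum of the radii $r$ for which finitely many balls of radius $r$ cover $S$. One has (see \cite{AKPRS} for the first formula, which implies the second)
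\begin{equation}\label{beta}
\beta(S)=\lim_{j\to\infty}\sup_{x\in S}|Q_jx|,\qquad
\beta(\{x_n\})=\limsup_n|x_n-x|\quad\text{if }x_n\rightharpoonup x.
\end{equation}
The same notation is used in the Hilbert space $\LL$. A closed set is \emph{ball-compact} if its bounded closed subsets are compact.

A closed set $S$ is \emph{$\rho$-prox-regular} if every proximal normal $\zeta$ at $x\in S$ satisfies
\begin{equation}\label{prox}
\langle\zeta,z-x\rangle\le\frac{|\zeta|}{2\rho}|z-x|^2\qquad\text{for all }z\in S.
\end{equation}
The proximal and Clarke normal cones then coincide, and we denote them by $N(S;x)$. The projection onto $S$ is single-valued and continuous at distance less than $\rho$ from $S$; see \cite{PRT}. Convex sets correspond to $\rho=\infty$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It satisfies $\lambda\omega(r)\le\omega(\lambda r)$ for $0\le\lambda\le1$. It is an \emph{Osgood modulus} if $\int_0^1dr/\omega(r)=\infty$.

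All filtrations satisfy the usual conditions, and $W$ is a cylindrical Wiener process on $U$. Consider an It\^o process with progressive characteristics $(b,\Sigma)$,
\[
Y_t=\int_0^tb_s\,ds+\int_0^t\Sigma_s\,dW_s.
\]
It is \emph{dominated} by $c\in L^1(I)$ if $|b_t|+\|\Sigma_t\|_2^2\le c(t)$. A family of such processes, possibly on different probability spaces, is \emph{bounded} if the following holds: for every $\eta>0$ there is $c\in L^1(I)$ that dominates each member up to a stopping time $\tau$ with $\PP(\tau<T)\le\eta$. An \emph{input} is an It\^o process that forms a bounded family by itself.

If $Y$ is dominated by $c$, then $\E|Y_t-Y_s|^4\le M(\int_s^tc)^2$, with $M$ depending only on $c$. Kolmogorov's criterion therefore shows that the moduli of continuity of a bounded family tend to zero in probability, uniformly over the family. In particular, bounded families with values in $\R^m$ are tight.

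\section{Technical assumptions}\label{sec:hyp}

\begin{description}[leftmargin=3.6em,labelwidth=3.1em,font=\normalfont]
\item[$(\HH^C)$] The sets $C(t)$ are nonempty and closed, and $t\mapsto C(t)$ is $L$-Lipschitz for the Hausdorff distance. One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The sets $C(t)$ are convex, and $A(t)=N(C(t);\cdot)$.
\item $A(t)=A$ is maximal monotone, and $C(t)=\overline{\operatorname{dom}A}$.
\item The sets $C(t)$ are $\rho$-prox-regular, $A(t)=N(C(t);\cdot)$, and there is $\delta_0\in(0,1]$ with this property: for each $s\in I$ and $z\in C(s)$ there is a unit vector $e$ such that
\[
\langle\zeta,e\rangle\ge\delta_0|\zeta|\quad\text{whenever }\zeta\in N(C(t);x),\ |t-s|\le\delta_0,\ |x-z|\le\delta_0.
\]
\end{enumerate}

\item[$(\HH^F)$] The map $F\colon I\times\HH\rightrightarrows\HH$ is Borel measurable, with nonempty closed convex values. For a.e.\ $t$, if $x_n\to x$, $v_n\rightharpoonup v$ and $v_n\in F(t,x_n)$, then $v\in F(t,x)$.

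\item[$(\HH^\sigma)$] The map $\sigma\colon I\times\HH\to\LL$ is Borel, and continuous in $x$.

\item[$(\HH^g)$] The map $g\colon I\times I\times\HH\to\HH$ is Borel, and continuous in $x$. For each $r>0$ there is $\ell_r\in L^1(I;\R_+)$ such that
\[
\beta(g(t,s,S))\le\ell_r(t)\beta(S)\qquad\text{for }s\le t\text{ and }S\subset C(s)\cap r\BB.
\]

\item[$(\HH^{\rm gr})$] There are $c_0\in L^1(I)$ and $a_0\in L^1(I^2)$ such that, for $s\le t$, $x\in C(t)$, $z\in C(s)$ and $v\in F(t,x)$,
\[
|v|\le c_0(t)(1+|x|),\quad \|\sigma(t,x)\|_2^2\le c_0(t)(1+|x|^2),\quad |g(t,s,z)|\le a_0(t,s)(1+|z|).
\]
In case (c), the terms in $|x|$ and $|z|$ are omitted. This is no restriction if $C(0)$ is bounded.

\item[$(\HH_\omega)$] Here $\omega$ is a modulus. For each $r>0$ there is $k_r\in L^1(I;\R_+)$ such that, for a.e.\ $t$,
\[
\limsup_{n}\Big[2\langle v_n,x_n-x\rangle+\|\sigma(t,x_n)-\bar\sigma\|_2^2-k_r(t)\,\omega(|x_n-x|^2)\Big]\le0
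\]
whenever $x_n\in C(t)\cap r\BB$, $v_n\in F(t,x_n)$, $x_n\rightharpoonup x$ in $\HH$, and $\sigma(t,x_n)\rightharpoonup\bar\sigma$ in $\LL$.
\end{description}

We call the first five hypotheses the \emph{standing assumptions}. The estimate in $(\HH^g)$ holds if the sets $C(s)$ are ball-compact, or if $g(t,s,\cdot)$ is $\ell_r(t)$-Lipschitz on $r\BB$, as in \cite{JNV}.

\section{Preliminary lemmas}\label{sec:lemmas}

The first lemma describes the scope of $(\HH_\omega)$.

\begin{lemma}\label{lem:scope}
Under the standing assumptions, each of the following implies $(\HH_\omega)$ with $\omega(u)=u$. In (ii) and (iii), $q_r$ is an integrable function depending on $r>0$.
\begin{enumerate}[label=(\roman*)]
\item The sets $C(t)$ are ball-compact.
\item For all $S\subset C(t)\cap r\BB$,
\begin{equation}\label{mnc}
\beta(F(t,S))\le q_r(t)\beta(S),\qquad \beta(\sigma(t,S))^2\le q_r(t)\beta(S)^2.
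\end{equation}
\item For all $x,x'\in r\BB$, $v\in F(t,x)$ and $v'\in F(t,x')$,
\[
2\langle v-v',x-x'\rangle+\|\sigma(t,x)-\sigma(t,x')\|_2^2\le q_r(t)|x-x'|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $|x_n-x|$ has a limit $d$. In case (i), $d=0$ and all three terms tend to zero. In case (ii), formula \eqref{beta} gives
\[
\limsup_n\langle v_n,x_n-x\rangle\le\beta(\{v_n\})\,d\le q_rd^2,\qquad \limsup_n\|\sigma(t,x_n)-\bar\sigma\|_2^2\le q_rd^2.
\]
In case (iii), fix $v'\in F(t,x)$. Then $\langle v',x_n-x\rangle\to0$, and
$\|\sigma(t,x_n)-\bar\sigma\|_2^2\le\|\sigma(t,x_n)-\sigma(t,x)\|_2^2+o(1)$.
\end{proof}

Random variables have no useful pointwise weak limits. We therefore rewrite the compactness hypotheses as inequalities that are uniform in $x$.

\begin{lemma}\label{lem:tail}
Let the standing assumptions and $(\HH_\omega)$ hold. Fix $r$ and $j$. For a.e.\ $t$ and all $s\le t$, the positive parts of
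\begin{gather}
2\langle v,Q_ix\rangle+\|Q_i\sigma(t,x)\|_2^2-k_r(t)\,\omega(|Q_jx|^2)-4|v|\,|(P_i-P_j)x|,\label{tail1}\\
|Q_ig(t,s,z)|-\ell_r(t)|Q_jz|\label{tail2}
\end{gather}
tend to zero as $i\to\infty$, uniformly in $x\in C(t)\cap r\BB$, $v\in F(t,x)$ and $z\in C(s)\cap r\BB$.
\end{lemma}

\begin{proof}
Take $i_n\to\infty$ and admissible $x_n,v_n$. Along a subsequence, $x_n\rightharpoonup x$ and $\sigma(t,x_n)\rightharpoonup\bar\sigma$. Put $y_n=(P_{i_n}-P_j)x_n$. Then $y_n\rightharpoonup Q_jx$, so $|Q_jx|\le|y_n|+o(1)$. We have
\[
Q_{i_n}x_n=(x_n-x)+(x-P_jx_n)-y_n,\qquad x-P_jx_n\to Q_jx.
\]
Hence $\langle v_n,Q_{i_n}x_n\rangle\le\langle v_n,x_n-x\rangle+2|v_n||y_n|+o(1)$. Also,
\[
\|Q_{i_n}\sigma(t,x_n)\|_2\le\|\sigma(t,x_n)-\bar\sigma\|_2+o(1),\qquad |Q_jx_n|^2=|x_n-x|^2+|Q_jx|^2+o(1).
\]
By $(\HH_\omega)$, the upper limit of \eqref{tail1} along the subsequence is at most zero. This proves the first assertion.

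For the second, take admissible $z_n$ with $|Q_jz_n|\to d$. Then $\beta(\{z_n\})\le d$. By \eqref{beta} and $(\HH^g)$, we get $\limsup_n|Q_{i_n}g(t,s,z_n)|\le\ell_r(t)d$.
\end{proof}

We next give a meaning to $dX\in-A(t)X\,dt+dY$, with the initial point $x_0$ fixed. For a continuous path $y$ with $y(0)=0$, put $h=T/N$ and $t_i=ih$. In cases (a) and (b), the \emph{catching-up algorithm} is
\begin{equation}\label{catch}
x_{i+1}=x_i+y(t_{i+1})-y(t_i)-\zeta_{i+1},\qquad \zeta_{i+1}\in hA(t_{i+1})x_{i+1}.
\end{equation}
Each step is a projection or a resolvent. Let $\Gamma_N(y)$ be the piecewise affine interpolation of the points $x_i$.

We use two classical facts about absolutely continuous $y$. In cases (a) and (c), the problem $\dot x\in-A(t)x+\dot y$, $x(0)=x_0$, has a unique absolutely continuous solution, which is $L$-Lipschitz if $y=0$ \cite{Moreau,ET}. In cases (a) and (b), $\Gamma_N(y)$ converges uniformly to the solution, understood in case (b) in the mild sense \cite{Moreau}, \cite[Section~4.1]{Barbu}.

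\begin{proposition}\label{prop:refl}
Assume $(\HH^C)$. To each input $Y$ there corresponds a continuous adapted process $\Gamma(Y)$, starting at $x_0$, with $\Gamma(Y)_t\in C(t)$. In cases (a) and (b), it is the uniform limit in probability of $\Gamma_N(Y)$. In case (c), it solves the Skorokhod problem: $K=x_0+Y-\Gamma(Y)$ has bounded variation $|K|$, and $dK/d|K|\in N(C(t);\Gamma(Y)_t)$ for $d|K|$-a.e.\ $t$. If two inputs agree up to a stopping time, so do their images under $\Gamma$.

Moreover, there are orthogonal projections $\Pi(t)$, finite-rank self-adjoint operators $R_m(t)$ and linear maps $G_m(t)\colon\HH\to\R^m$, the last two Lipschitz in $t$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $C(t)-C(t)\subset\Pi(t)\HH$, $\ 0\le R_m(t)\le\Pi(t)$, and $R_m(t)\to\Pi(t)$ strongly for every $t$.
\item There are continuous maps $\Phi_m\colon\{w\in C(I;\R^m):w(0)=0\}\to C(I;\HH)$ such that, for every input $Y$,
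\[
\Gamma\Big(\int_0^\cdot R_m\,dY\Big)=\Phi_m\Big(\int_0^\cdot G_m\,dY\Big)\longrightarrow\Gamma(Y)\quad\text{uniformly in probability as }m\to\infty.
\]
\item For two inputs $Y,Y'$ and $D=\Gamma(Y)-\Gamma(Y')$, there is a continuous adapted nonincreasing process $\Lambda$, with values in $(0,1]$, such that
\begin{equation}\label{ito}
\Lambda_t|D_t|^2\le\int_0^t\Lambda_s\Big(2\langle D_s,dY_s-dY'_s\rangle+\|\Pi(s)(\Sigma_s-\Sigma'_s)\|_2^2\,ds\Big).
\end{equation}
In cases (a) and (b), $\Lambda\equiv1$.
\item If $Y,Y'$ range over a bounded family, then $\|\Gamma(Y)\|_\infty$ and $1/\Lambda_T$ are bounded in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1--4 treat cases (a) and (b).

\medskip\noindent\emph{Step 1: The chords of the constraint.}
Choose Lipschitz maps $z_0,z_1,\dots$ with $z_l(t)\in\operatorname{dom}A(t)$ whose values are dense in $C(t)$ for every $t$. In case (b), take constants. In case (a), solve the unperturbed sweeping process forward and backward in time from each point of a countable dense subset of the graph of $C$.

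Let $\Pi(t)$ project onto the closed span of $C(t)-C(t)$. Define $E_m(t)\colon\R^m\to\HH$ by
\[
E_m(t)u=\sum_{l=1}^mu_l\big(z_l(t)-z_0(t)\big),
\]
and put
\[
G_m=(E_m^*E_m+m^{-1}\Id)^{-1}E_m^*,\qquad R_m=E_mG_m=\Id-(\Id+mE_mE_m^*)^{-1}.
\]
Then $0\le R_m\le\Pi$ and $\|(\Id-R_m)E_m\|\le1/(2\sqrt m)$. Thus $R_m(t)\to\Id$ on a dense subspace of $\Pi(t)\HH$, which proves (i).

\medskip\noindent\emph{Step 2: Continuity along the chords.}
Fix $m$ and write $E=E_m$. For a continuous $w$ with $w(0)=0$, put $y_w=Ew-\int_0^\cdot\dot Ew\,ds$. We claim that $\Gamma_N(y_w)$ converges uniformly to a limit $\Phi_m(w)$, and that $\Phi_m$ is continuous.

Let $\bar z$ be the mean of $z_0,\dots,z_m$. There is $r>0$ such that $\bar z(t)+E(t)u$ is a convex combination of $z_0(t),\dots,z_m(t)$ whenever $|u|\le2r$. Each set $A(t)z_l(t)$ contains a vector independent of $t$. So monotonicity gives $\langle\zeta,x-z_l(t)\rangle\ge-Mh(1+|x|)$ for $\zeta\in hA(t)x$ and $l\le m$. Taking convex combinations and optimizing in $u$, we obtain
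\begin{equation}\label{chord}
2r\,|E(t)^*\zeta|\le\langle\zeta,x-\bar z(t)\rangle+Mh(1+|x|).
\end{equation}

Fix a Lipschitz path $w^0$ with $w^0(0)=0$, and let $\|w-w^0\|_\infty\le r$. The constants below depend on $m$ and $w^0$, but not on $w$ or $N$. Let $(x_i,\zeta_i)$ be given by \eqref{catch} for $y_w$, and put $\eta_i=x_i-\bar z(t_i)-(E(w-w^0))(t_i)$. Then $|\eta_{i+1}+\zeta_{i+1}-\eta_i|\le Mh$. By \eqref{chord},
\[
|\eta_{i+1}|^2+2r\,|E(t_{i+1})^*\zeta_{i+1}|\le|\eta_i|^2+Mh\big(1+|\eta_i|^2+|\eta_{i+1}|^2\big).
\]
For large $N$, the discrete Gronwall lemma gives $\sum_i|E(t_i)^*\zeta_i|\le M$.

Let $w'$ be a second path in the same ball, with $\|w-w'\|_\infty=\varepsilon$. Put $d_i=x_i-x_i'-(E(w-w'))(t_i)$. Monotonicity gives
\[
|d_{i+1}|^2\le(|d_i|+Mh\varepsilon)^2+2\varepsilon\big(|E(t_{i+1})^*\zeta_{i+1}|+|E(t_{i+1})^*\zeta'_{i+1}|\big).
\]
Therefore $\|\Gamma_N(y_w)-\Gamma_N(y_{w'})\|_\infty\le M\sqrt\varepsilon$ for large $N$. Convergence holds for Lipschitz $w$, so it holds on the whole ball, and the limit is continuous there. The interiors of these balls cover the space of paths. This proves the claim.

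\medskip\noindent\emph{Step 3: General inputs.}
By stopping, we may assume that the inputs are dominated. For two inputs $Y,Y'$, let $D_i$ be the difference of their catching-up sequences, and let $n_i$ be the increment of $Y-Y'$ on $[t_i,t_{i+1}]$. By monotonicity,
\begin{equation}\label{disc}
|D_{i+1}|^2\le\langle D_i+n_i,D_{i+1}\rangle,\qquad\text{hence}\qquad|D_{i+1}|^2\le|D_i|^2+2\langle D_i,n_i\rangle+|n_i|^2.
\end{equation}
Summing and applying the Burkholder--Davis--Gundy and Young inequalities, we get, with an absolute constant $M$,
\begin{equation}\label{stab}
\E\|\Gamma_N(Y)-\Gamma_N(Y')\|_\infty^2\le M\,\E\Big[\Big(\int_0^T|b-b'|\,dt\Big)^2+\int_0^T\|\Sigma-\Sigma'\|_2^2\,dt\Big].
\end{equation}

Let $\Pi_N$ be the step function equal on $[t_i,t_{i+1})$ to the mean of $\Pi$ over that interval. Take $Y'=\int\Pi_N\,dY$. For $s\in[t_i,t_{i+1}]$, the vector $D_{i+1}$ lies within $2Lh$ of $C(s)-C(s)$. So $|(\Id-\Pi_N(t_i))D_{i+1}|\le2Lh$. The first inequality in \eqref{disc} gives $|D_{i+1}|^2\le|D_i|^2+4Lh|Y_{t_{i+1}}-Y_{t_i}|$. Hence
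\[
\Big\|\Gamma_N(Y)-\Gamma_N\Big(\int\Pi_N\,dY\Big)\Big\|_\infty^2\le4LT\max_i|Y_{t_{i+1}}-Y_{t_i}|\longrightarrow0\quad\text{a.s.}
\]
By Lebesgue's differentiation theorem, $\Pi_N(t)\to\Pi(t)$ strongly for a.e.\ $t$. Thus \eqref{stab}, (i) and dominated convergence yield
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\E\Big\|\Gamma_N\Big(\int\Pi_N\,dY\Big)-\Gamma_N\Big(\int R_m\,dY\Big)\Big\|_\infty^2=0.
\]
Integration by parts gives $\int R_m\,dY=y_w$ with $w=\int G_m\,dY$, so Step 2 applies to this input. It follows that $\Gamma_N(Y)$ is Cauchy in probability and that its limit $\Gamma(Y)$ satisfies (ii). Adaptedness, the constraint and causality pass to the limit. Assertion (iv) follows from \eqref{stab} with $Y'=0$.

\medskip\noindent\emph{Step 4: The It\^o inequality.}
Since $R_m\Pi=R_m$, assertion (ii) shows that $\Gamma(Y)=\Gamma(\int\Pi\,dY)$. Sum the second inequality in \eqref{disc} for the projected inputs, and let $N\to\infty$. The sums converge in probability to the stochastic integral and to the quadratic variation. Since $\Pi(s)D_s=D_s$, we obtain \eqref{ito} with $\Lambda=1$.

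\medskip\noindent\emph{Step 5: The prox-regular case.}
We follow Saisho's argument \cite{Saisho}; see also \cite{BV,GKV}. Let $y$ be absolutely continuous, and let $\dot x=\dot y-\zeta$ be the solution. On an interval $[s,t]$ of length at most $\delta_0$, put
\[
a=L(t-s)+\max_{[s,t]}|y-y(s)|,\qquad q=a+\max_{[s,t]}|x-x(s)|,\qquad V=\int_s^t|\zeta|.
\]
Suppose that $q\le q_*:=\min\{\delta_0,\delta_0\rho/4\}$. The cone condition gives $\delta_0V\le q$. Since $\int_s^u\zeta=(y(u)-y(s))-(x(u)-x(s))$, inequality \eqref{prox} gives
\[
\frac12\Big|\int_s^u\zeta\Big|^2\le V\Big(a+\frac{q^2}{2\rho}\Big)\qquad\text{for }s\le u\le t.
\]
As $q\le2a+\max_u|\int_s^u\zeta|$, we find $q^2\le8a^2+4qa/\delta_0+2q^3/(\delta_0\rho)$, and so $q\le24a/\delta_0$. If $a\le\delta_0q_*/48$, continuity in $t$ shows that $q$ never reaches $q_*$, and then $V\le1$. Thus $\int_0^T|\zeta|$ is at most the number of intervals in any partition of $I$ into intervals of this kind.

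For two inputs, the function $\eta=x-x'-(y-y')$ satisfies
\[
\frac12\frac d{dt}|\eta|^2\le(|\zeta|+|\zeta'|)\Big(\frac{|x-x'|^2}{2\rho}+\|y-y'\|_\infty\Big).
\]
By Gronwall's lemma and the preceding bound, $y\mapsto x$ is $\frac12$-H\"older near every continuous path. It therefore extends to a continuous causal map $\Gamma$ on continuous paths. The variation of $K=x_0+y-\Gamma(y)$ is bounded in terms of the modulus of continuity of $y$.

Approximate $y$ by absolutely continuous paths, and let $\mu$ be a weak limit of the measures $|\zeta|\,dt$. Then $dK=\bar\zeta\,d\mu$ with $|\bar\zeta|\le1$. Choose selections $z_l$ as in Step 1, put $x=\Gamma(y)$, and pass to the limit in \eqref{prox}. This gives $\langle\bar\zeta,z_l-x\rangle\le|z_l-x|^2/(2\rho)$ for all $l$, $\mu$-almost everywhere. Hence $\bar\zeta(t)\in N(C(t);x(t))$ for $\mu$-a.e.\ $t$.

Now take $\Pi=\Id$, $R_m=P_m$, and let $G_m$ be the first $m$ coordinates. Then (i) and (ii) hold. It\^o's formula and \eqref{prox} give (iii) with $\Lambda=\exp(-(|K|+|K'|)/\rho)$. The bound on $|K|$ gives (iv).
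\end{proof}

\begin{remark}
In case (a), the reaction $K$ need not have bounded variation, which is why $\Gamma$ is defined by the algorithm. When the Skorokhod problem does have a solution $x$ with $K$ of bounded variation, the two notions agree. Indeed, let $o_h$ be $Lh$ plus the modulus of continuity of $x$ at scale $h$. Then $\langle K(t_{i+1})-K(t_i),z-x(t_{i+1})\rangle\le o_h(|K|_{t_{i+1}}-|K|_{t_i})$ for $z\in C(t_{i+1})$. As in \eqref{disc}, this gives $\max_i|x_i-x(t_i)|^2\le2o_h|K|_T\to0$.
\end{remark}

\section{Existence results}\label{sec:exist}

A \emph{weak solution} of \eqref{P} consists of a filtered probability space with a cylindrical Wiener process $W$, a continuous adapted process $X$ with $X_t\in C(t)$, and a progressive process $v$ with $v_t\in F(t,X_t)$ almost everywhere, such that $X=\Gamma(Y)$ for
\begin{equation}\label{input}
Y_t=\int_0^t\Big(v_s+\int_0^sg(s,s',X_{s'})\,ds'\Big)ds+\int_0^t\sigma(s,X_s)\,dW_s.
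\end{equation}

\begin{theorem}\label{thm:main}
Let the standing assumptions hold, and let $(\HH_\omega)$ hold with an Osgood modulus. Then \eqref{P} has a weak solution for every $x_0\in C(0)$. The laws of all weak solutions starting at $x_0$ form a compact set of probability measures on $C(I;\HH)$.

In particular, these conclusions hold if the moving sets are ball-compact, or if $F$ and $\sigma$ satisfy the measure-of-noncompactness conditions \eqref{mnc}.
\end{theorem}

The proof uses approximate solutions. Let $0\le\varepsilon\le1$, let $Y$ be an input with characteristics $(b,\Sigma)$, and let $X=\Gamma(Y)$. We call $X$ an \emph{$\varepsilon$-solution} if there are progressive processes $\xi$ and $v$ such that, until $|X|$ reaches $1/\varepsilon$,
\begin{equation}\label{approx}
\begin{gathered}
\xi_t\in C(t),\qquad|\xi_t-X_t|\le\varepsilon,\qquad v_t\in F(t,\xi_t),\\
b_t=v_t+\int_0^tg(t,s,\xi_s)\,ds,\qquad\Sigma_t=\sigma(t,\xi_t).
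\end{gathered}
\end{equation}
After that time we require $\xi=X$ and $v=b=\Sigma=0$. The $0$-solutions are the weak solutions.

\begin{lemma}\label{lem:approx}
Under the standing assumptions, an $\varepsilon$-solution exists for every $\varepsilon\in(0,1]$. The inputs of all $\varepsilon$-solutions, $0\le\varepsilon\le1$, form a bounded family.
\end{lemma}

\begin{proof}
Let $f$ be a Borel selection of $F$. Choose $\delta>0$ with $(1+L)\delta\le\varepsilon$ and, in case (c), $L\delta<\rho$. Put $\tau_0=0$. Suppose that $Y$ has been constructed up to $\tau_i$. Continue it by \eqref{approx}, with
\[
\xi_t=\operatorname{Proj}_{C(t)}X_{\tau_i},\qquad v_t=f(t,\xi_t).
\]
Stop at the first time $\tau_{i+1}$ at which $t=(\tau_i+\delta)\wedge T$, or $|X_t-X_{\tau_i}|=\delta$, or $|X_t|\ge1/\varepsilon$. This is consistent because $\Gamma$ is causal. All the pieces are dominated by one function, so they define an input, which we freeze after $\sup_i\tau_i$. Its reflection is continuous. Hence, almost surely, the construction reaches $T$ or the radius $1/\varepsilon$ after finitely many steps.

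In case (c), boundedness follows directly from $(\HH^{\rm gr})$. In cases (a) and (b), let $\tau_r$ be the time at which $|X|$ reaches $r$, or $T$ if it does not. Put $u(t)=\sup_{s\le t}\E|(X-\Gamma(0))_{s\wedge\tau_r}|^2$. By \eqref{ito} with $Y'=0$ and by $(\HH^{\rm gr})$,
\[
u(t)\le M\int_0^t\Big(c_0(s)+\int_0^sa_0(s,s')\,ds'\Big)(1+u(s))\,ds,
\]
with $M$ independent of $r$ and $X$. So $u(T)$ is uniformly bounded, and $\PP(\tau_r<T)\to0$ uniformly as $r\to\infty$. Up to $\tau_r$, the input is dominated by a function that depends only on $r$.
\end{proof}

The next proposition is the heart of the proof.

\begin{proposition}\label{prop:tight}
Under the hypotheses of Theorem~\ref{thm:main}, let $X^n=\Gamma(Y^n)$ be $\varepsilon_n$-solutions with $\varepsilon_n\to0$. Put $Z^{n,m}=\Gamma(\int R_m\,dY^n)$. Then, along a subsequence,
\begin{equation}\label{key}
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\big(\|X^n-Z^{n,m}\|_\infty>\delta\big)=0\qquad\text{for every }\delta>0.
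\end{equation}
This subsequence is tight in $C(I;\HH)$.
\end{proposition}

\begin{proof}
For fixed $m$, the processes $\int G_m\,dY^n$ form a bounded family in $\R^m$. By Proposition~\ref{prop:refl}(ii), the sequence $(Z^{n,m})_n$ is therefore tight. So \eqref{key} implies that the laws of the $X^n$ are totally bounded in the Prokhorov metric, and hence tight. It remains to prove \eqref{key}.

\medskip\noindent\emph{Step 1: Choice of the subsequence.}
For an integer $r>|x_0|$, let $\tau_r^n$ be the time at which $|X^n|$ reaches $r$, or $T$ if it does not. Choose an integrable $c_r\ge1$ that bounds $|v^n|+|b^n|+\|\Sigma^n\|_2^2$ up to $\tau_r^n$. By a diagonal extraction, we may assume that
\begin{equation}\label{alpha}
\alpha_{r,j}=\lim_{n\to\infty}\E\int_0^{\tau^n_r}\Big(|P_j\xi^n|^2+\frac{|P_jb^n|^2}{c_r}+\|P_j\Sigma^n\|_2^2\Big)dt
\end{equation}
exists for all $r$ and $j$. For fixed $r$, these numbers increase with $j$ to a finite limit.

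Let $\Lambda$ be the weight in \eqref{ito} for the inputs $Y^n$ and $\int R_m\,dY^n$. These inputs form a bounded family. Thus $\|X^n\|_\infty$, $\|Z^{n,m}\|_\infty$ and $1/\Lambda_T$ are bounded in probability, uniformly in $n$ and $m$.

Fix $r$, and let $\tau\le T$ be the first time at which $|X^n|$ or $|Z^{n,m}|$ reaches $r$. Since $\PP(\tau<T)$ is uniformly small for large $r$, it suffices to prove \eqref{key} on $[0,\tau]$. For large $n$, relations \eqref{approx} hold on this interval.

We now drop the indices $n,m$, and write $D=X-Z$, $k=k_{r+1}$ and $\ell=\ell_{r+1}$. For every stopping time $\vartheta\le\tau$, inequality \eqref{ito} gives
\begin{equation}\label{theta}
\E\big[\Lambda_\vartheta|D_\vartheta|^2\big]\le\E\int_0^\vartheta\Lambda_t\Theta_t\,dt,\qquad
\Theta=2\langle(\Id-R_m)b,D\rangle+\|(\Pi-R_m)\Sigma\|_2^2.
\end{equation}
On $[0,\tau]$, $|\Theta|$ is bounded by a fixed integrable function of $t$.

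\medskip\noindent\emph{Step 2: Reduction to the tails.}
We introduce two more indices $i>j$, and put
\[
\Lim=\limsup_{j\to\infty}\ \limsup_{m\to\infty}\ \limsup_{i\to\infty}\ \limsup_{n\to\infty}.
\]
A process $q$ depending on these indices is \emph{negligible} if
\[
\Lim\,(dt\otimes\PP)\{t<\tau,\ |q_t|>\delta\}=0\qquad\text{for every }\delta>0.
\]
Negligibility is preserved by sums, and by multiplication by a fixed finite measurable function of $t$. If a negligible $q$ is bounded by a fixed integrable function of $t$, then $\Lim\E\int_0^\tau|q|\,dt=0$. We write $\approx$ and $\lesssim$ for equalities and inequalities up to negligible terms.

Put $B=P_i-P_j$. The following quantities are negligible.
\begin{itemize}
\item $B\xi$, $Bb$ and $B\Sigma$. By orthogonality, the integral in \eqref{alpha}, with $B$ in place of $P_j$, converges to $\alpha_{r,i}-\alpha_{r,j}$.
\item $\|(\Pi-R_m)P_j\|$ and $\|Q_iR_m\|$. For each $t$, the first tends to zero as $m\to\infty$, and the second as $i\to\infty$.
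\item $Q_iD-Q_i\xi=Q_i(X-\xi)-Q_iZ$. Here we use $\varepsilon_n\to0$ and the tightness of $(Z^{n,m})_n$.
\end{itemize}
Write $b=P_jb+Bb+Q_ib$. Since $\Pi D=D$,
\begin{align*}
\langle(\Id-R_m)b,D\rangle
&=\langle(\Pi-R_m)P_jb,D\rangle+\langle(\Id-R_m)Bb,D\rangle+\langle b,Q_iD\rangle-\langle b,Q_iR_mD\rangle\\
&\approx\langle b,Q_i\xi\rangle.
\end{align*}
The same decomposition gives $\|(\Pi-R_m)\Sigma\|_2\lesssim\|Q_i\Sigma\|_2$. Consequently,
\[
\Theta_t\lesssim2\langle v_t,Q_i\xi_t\rangle+\|Q_i\sigma(t,\xi_t)\|_2^2+2|Q_i\xi_t|\int_0^t|Q_ig(t,s,\xi_s)|\,ds.
\]

We now apply Lemma~\ref{lem:tail}. Its convergence is uniform in the state. So, by dominated convergence, the positive part of \eqref{tail1} at $(\xi_t,v_t)$ is negligible. The same holds for the integral over $s\in[0,t]$ of the positive part of \eqref{tail2} at $\xi_s$. Finally,
\[
|Q_i\xi|\le|Q_j\xi|\le|B\xi|+|Q_i\xi|\lesssim|D|.
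\]
Since $\omega$ is nondecreasing and uniformly continuous, we conclude that
\begin{equation}\label{theta2}
\Theta_t\le k(t)\,\omega(|D_t|^2)+2\ell(t)|D_t|\int_0^t|D_s|\,ds+q_t,
\end{equation}
with $q$ negligible. Take for $q$ the smallest nonnegative process for which \eqref{theta2} holds. It does not depend on $i$ or $j$, and $q\le|\Theta|$. Hence $e_{n,m}:=\E\int_0^\tau q\,dt$ satisfies $\lim_m\limsup_ne_{n,m}=0$.

\medskip\noindent\emph{Step 3: The Osgood argument.}
Put $u_{n,m}(t)=\E[\Lambda_{t\wedge\tau}|D_{t\wedge\tau}|^2]\le4r^2$. By concavity of $\omega$ and monotonicity of $\Lambda$,
\[
\Lambda\,\omega(|D|^2)\le\omega(\Lambda|D|^2),\qquad
2\Lambda_t|D_t|\int_0^t|D_s|\,ds\le T\Lambda_t|D_t|^2+\int_0^t\Lambda_s|D_s|^2\,ds.
\]
For a bounded measurable $u\ge0$, define
\[
\mathcal T u(t)=\int_0^t\Big[k(s)\,\omega(u(s))+\ell(s)\Big(Tu(s)+\int_0^su\Big)\Big]ds.
\]
Then \eqref{theta}, \eqref{theta2} and Jensen's inequality give
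\begin{equation}\label{osg}
\E\big[\Lambda_\vartheta|D_\vartheta|^2\big]\le\mathcal Tu_{n,m}(t)+e_{n,m}\qquad\text{for all stopping times }\vartheta\le t\wedge\tau.
\end{equation}
By Fatou's lemma, $\bar u=\limsup_m\limsup_nu_{n,m}$ satisfies $\bar u\le\mathcal T\bar u$. The nondecreasing function $w=\mathcal T\bar u$ therefore satisfies
\[
\dot w\le k\,\omega(w)+2T\ell\,w,\qquad w(0)=0.
\]
On bounded intervals $u\le M\omega(u)$, so Osgood's condition forces $w=0$.

Apply \eqref{osg} with $t=T$ and $\vartheta=\tau\wedge\inf\{t:|D_t|\ge\delta\}$. Using Fatou's lemma once more, we get
\[
\lim_m\limsup_n\PP\Big(\sup_{t\le\tau}|D_t|\ge\delta,\ \Lambda_T\ge\lambda\Big)=0\qquad\text{for all }\delta,\lambda>0.
\]
Since $1/\Lambda_T$ is bounded in probability, this proves \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X^n$ be $\varepsilon_n$-solutions with $\varepsilon_n\to0$. We show that a subsequence converges in law to a weak solution. With Lemma~\ref{lem:approx}, this gives existence. With $\varepsilon_n=0$, it gives compactness. The last assertion of the theorem then follows from Lemma~\ref{lem:scope}.

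\medskip\noindent\emph{Step 1: The limit.}
Pass to the subsequence of Proposition~\ref{prop:tight}. Let $J$ be an injective compact operator on $\HH$, and put $V^n=\int_0^\cdot v^n\,dt$. The sequence $(JV^n)$ is tight in $C(I;\HH)$ by the Arzel\`a--Ascoli theorem. We regard $W^n$ as a continuous process in a Hilbert space in which $U$ embeds by a Hilbert--Schmidt map. Along a further subsequence, $(X^n,JV^n,W^n)$ converges in law.

We apply the almost sure representation theorem, in the form in which the new variables are obtained by composition with measure-preserving maps \cite[Section~1.10]{VW}. All the processes attached to $X^n$ are thus transported to one probability space, on which the triples converge uniformly almost surely. Denote the limit of $X^n$ by $X$, and that of $W^n$ by $W$.

Almost surely, $\xi^n\to X$ uniformly, and \eqref{approx} holds on all of $I$ for large $n$. The functions $v^n$ are then bounded by one integrable function. Since $JV^n$ converges, they converge weakly in $L^1(I;\HH)$ to some $v$. By Mazur's lemma and $(\HH^F)$, we have $v_t\in F(t,X_t)$ almost everywhere; this is the usual closure theorem \cite{CV}.

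Put $V=\int_0^\cdot v\,dt$. The increments of $W^n$ are independent of the past of $(X^n,JV^n,W^n)$, and this property passes to the limit. So $W$ is a cylindrical Wiener process for the augmented filtration generated by $(X,V,W)$. The process $v$ has a progressive version for this filtration. Define the input $Y$ by \eqref{input}.

\medskip\noindent\emph{Step 2: Identification of the reflection.}
Fix $m$. We claim that $\int G_m\,dY^n\to\int G_m\,dY$ uniformly in probability. For the term $v^n$, this follows from weak convergence and domination. For the memory term, it follows from dominated convergence. Also, $\sigma(\cdot,\xi^n)\to\sigma(\cdot,X)$ in $L^2(I;\LL)$ almost surely. Convergence of the integrands in this space, together with uniform convergence of the Wiener processes, implies convergence of the stochastic integrals in $L^2(I;\R^m)$ in probability \cite[Lemma~2.1]{DGT}. These integrals are tight in $C(I;\R^m)$, so their convergence is uniform. This proves the claim.

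By continuity of $\Phi_m$, we obtain $Z^{n,m}\to\Phi_m(\int G_m\,dY)$ in probability as $n\to\infty$. Now \eqref{key} shows that $\Phi_m(\int G_m\,dY)\to X$ in probability as $m\to\infty$. By Proposition~\ref{prop:refl}(ii), the same sequence converges to $\Gamma(Y)$. Hence $X=\Gamma(Y)$.
\end{proof}

\begin{remark}
Weak solutions cannot be replaced by strong ones. Barlow's equation \cite{Barlow} on $\HH=\R$ has a bounded continuous coefficient. It satisfies all our hypotheses and has no strong solution.
\end{remark}

\section{Optimality of the compactness conditions}\label{sec:sharp}

The first result shows that there is no trade-off between the constraint and the coefficients. If a convex set is not ball-compact, then, however thin it is, it allows no weaker modulus than the whole space does.

\begin{theorem}\label{thm:dichotomy}
Let $C\subset\HH$ be nonempty, closed and convex, let $A(t)=N(C;\cdot)$, and let $\omega$ be a modulus. The following are equivalent.
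\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{P} has a weak solution for all $x_0\in C$ and all $F,g,\sigma$ that satisfy the standing assumptions and $(\HH_\omega)$.
\item The same holds when $g=0$, $\sigma=0$, and $F$ is single-valued, bounded and continuous.
\item The set $C$ is ball-compact, or $\omega$ is an Osgood modulus.
\end{enumerate}
\end{theorem}

The second result concerns the noise alone. It shows that Osgood's condition is needed even without a drift, and that the Hilbert--Schmidt norm in \eqref{mnc} cannot be replaced by a weaker Schatten norm.

\begin{theorem}\label{thm:noise}
Let $U=\HH$ be infinite-dimensional, and let $\omega$ be a non-Osgood modulus. There is a bounded continuous map $\sigma\colon[0,\infty)\times\HH\to\LL$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $(\HH_\omega)$ holds with $F=\{0\}$ and $C=\HH$.
\item The range of $\sigma$ is relatively compact in every Schatten class of order $p>2$, and in the operator norm.
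\item The equation $dX=\sigma(t,X)\,dW$, $X_0=0$, has no weak solution on any interval $[0,T]$.
\end{enumerate}
\end{theorem}

Both proofs use one construction. It combines Klee's shift along a closed ray in a noncompact convex set \cite{Klee} with a chain of subspaces, each driven by its neighbour, in the spirit of \cite{HJ}. For ordinary differential equations in a whole Banach space, the necessity of Osgood's condition was studied by Shkarin \cite{Shkarin}.

Let $\omega$ be non-Osgood. For $n\ge1$, put
\[
r_n=2^{-n},\qquad h_n=\frac{r_n^2}{\omega(r_n^2)}+\sqrt{r_n},\qquad t_n=\sum_{i\ge n}h_i.
\]
The series converges, because $\int_{r_{n+1}^2}^{r_n^2}du/\omega(u)\ge\frac34r_n^2/\omega(r_n^2)$. Choose continuous functions $\psi_n$, supported in $(t_{n+1},t_n)$, with $0\le\psi_n\le2/h_n$ and $\int\psi_n=1$.

Suppose that $p_{n,l}$, $n,l\ge1$, are seminorms on $\HH$ with $\sum_{n,l}p_{n,l}(x)^2\le\kappa^2|x|^2$. Let $\varphi\colon[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,\infty)$. Define
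\[
\nu_n(x)=\max_{l\ge1}\ l\,\varphi\big(p_{n,l}(x)/r_n\big),\qquad
\gamma_{n,l}(x)=\big(1-|\nu_{n+1}(x)+1-l|\big)_+.
\]
We record two properties.
\begin{description}[font=\normalfont]
\item[(P1)] If $\beta(S)<r_{n+1}/(8\kappa)$, then $p_{n+1,l}<r_{n+1}/8$ on $S$ for all large $l$. Hence $\nu_{n+1}$ is bounded on $S$, and only finitely many $\gamma_{n,l}$ are nonzero there. Applied to small balls, this also shows that all these functions are continuous.
\item[(P2)] One has $\sum_l\gamma_{n,l}(x)=1$, and some $l\ge\nu_{n+1}(x)+\frac12$ satisfies $\gamma_{n,l}(x)\ge\frac12$.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Theorem~\ref{thm:main} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Suppose that (iii) fails.

Then $C$ contains a sequence that converges weakly but not strongly. After a translation and an extraction, we have $0\in C$, $z_i\in C$, $z_i\rightharpoonup0$ and $|z_i|\to d>0$. After a further extraction,
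\[
d^2/2\le|z_i|^2\le4d^2,\qquad\sum_{i\ne i'}|\langle z_i,z_{i'}\rangle|\le d^2/4.
\]
So $(z_i)$ is a Riesz sequence, and a bounded operator $\mathcal R\colon\HH\to\ell^2$ maps it to the canonical basis. Relabel the sequence as $(z_{n,l})$, and take $p_{n,l}(x)=|(\mathcal Rx)_{n,l}|$.

Let $\theta\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,4d]$ and to $0$ on $[5d,\infty)$. Define
\[
f(t,x)=\sum_n\psi_n(t)\,r_n\,\theta(|x|/r_n)\sum_l\gamma_{n,l}(x)\,z_{n,l}.
\]
On $[t_{n+1},t_n]$, we have $|f|\le4dr_n/h_n\le4d\sqrt{r_n}$. Thus $f$ is bounded and continuous, including at $t=0$.

We check $(\HH_\omega)$. Let $t\in[t_{n+1},t_n]$, $x_i\rightharpoonup x$ and $|x_i-x|\to e$. We may assume that $f(t,x_i)\ne0$ for all $i$, so that $e\le10dr_n$. If $e<r_{n+1}/(8\kappa)$, then by (P1) the vectors $f(t,x_i)$ lie in a finite-dimensional space, and $\langle f(t,x_i),x_i-x\rangle\to0$. Otherwise, by concavity,
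\[
\limsup_i\langle f(t,x_i),x_i-x\rangle\le40d^2r_n^2/h_n\le40d^2\omega(r_n^2)\le M\omega(e^2),
\]
with $M$ independent of $n$.

Suppose that $\dot x\in-N(C;x)+f(t,x)$, $x(0)=0$, has a solution on $[0,T]$. Since $\sum_nr_n=1$, the path $y=\int_0^\cdot f(s,x(s))\,ds$ takes its values in the closed convex hull of $0$ and the $z_{n,l}$. This hull is contained in $C$. Hence $y$ solves the sweeping process with input $y$, and uniqueness gives $x=y$.

It follows that $|x(t)|\le4dr_n$ for $t\le t_n$, so the factor $\theta$ equals $1$ along the solution. Moreover, $\nu_{n+1}(x(t))$ is constant for $t\ge t_{n+1}$. Therefore
\[
p_{n,l}(x(t_n))=r_n\,\gamma_{n,l}(x(t_{n+1}))\qquad\text{whenever }t_n\le T.
\]
By (P2), the finite nonnegative numbers $s_n=\nu_n(x(t_n))$ satisfy $s_n\ge s_{n+1}+\frac12$ for all large $n$. This is impossible. When $\sigma=0$, almost every path of a weak solution is a solution in the usual sense, so (ii) fails.
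\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\pi_{n,l}$ be mutually orthogonal projections of rank $2^{n+l}$. Take $p_{n,l}(x)=|\pi_{n,l}x|$, so that $\kappa=1$, and define
\[
\sigma(t,x)=\sum_n\sqrt{\psi_n(t)}\;r_n\sum_l\gamma_{n,l}(x)\,2^{-(n+l)/2}\pi_{n,l}.
\]
On $[t_{n+1},t_n]$, we have $\|\sigma\|_2^2\le2r_n^2/h_n\le2\omega(r_n^2)$. So $\sigma$ is bounded and continuous.

Let $t\in[t_{n+1},t_n]$, $x_i\rightharpoonup x$, $|x_i-x|\to e$ and $\sigma(t,x_i)\rightharpoonup\bar\sigma$. If $e<r_{n+1}/8$, then (P1) shows that $\sigma(t,x_i)\to\bar\sigma$ strongly. Otherwise, $\|\sigma(t,x_i)-\bar\sigma\|_2^2\le8\omega(r_n^2)\le M\omega(e^2)$. This proves (i).

The terms with $n+l>N$ contribute at most $M2^{-N(1/2-1/p)}$ to the Schatten norm of order $p$. The remaining terms lie in a finite-dimensional space. This proves (ii).

Let $X$ be a weak solution on $[0,T]$, and put $s_n=\nu_n(X_{t_n})$ for $t_n\le T$. The process $\nu_{n+1}(X_t)$ is constant for $t\ge t_{n+1}$. Conditionally on the past at time $t_{n+1}$, the variable $p_{n,l}(X_{t_n})^2$ therefore has the law of
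\[
r_n^2\,\gamma_{n,l}(X_{t_{n+1}})^2\,\chi/2^{n+l},
\]
where $\chi$ is chi-squared with $2^{n+l}$ degrees of freedom. By Chebyshev's inequality, $\chi/2^{n+l}<\frac14$ with probability at most $4\cdot2^{-n}$. Choosing $l$ as in (P2), we get
\[
\PP\big(s_n<s_{n+1}+\tfrac12\big)\le4\cdot2^{-n}.
\]
By the Borel--Cantelli lemma, almost surely $s_n\ge s_{n+1}+\frac12$ for all large $n$. This is again impossible.
\end{proof}

\section{A fishery model with environmental noise}\label{sec:fish}

Let $\HH=L^2(\mathcal O)$, where $\mathcal O\subset\R^d$ is bounded and has positive measure. In the model of \cite[Section~7]{JNV}, the biomass density must stay in
\[
C(t)=\{x:x\ge\underline x(t)\text{ a.e.}\},
\]
where the threshold $\underline x\colon I\to\HH$ is Lipschitz. These sets have empty interior and are not ball-compact.

We keep three ingredients of that model. The growth law $f_1(t,\cdot)$ is $q(t)$-Lipschitz and vanishes at $0$. The memory is $g(t,s,x)=\mathcal K(t,s)x$, with $\|\mathcal K(t,s)\|\le q(t)$. The management actions form a nonempty compact convex set $\mathcal U(t)\subset q(t)\BB$. Here $q\in L^1(I)$, and all the data are Borel.

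We let both harvesting and noise respond to the total stock $\bar x=\int_{\mathcal O}x$. The harvest rule $\mathfrak h\colon\R\rightrightarrows[0,h_*]$ has a closed graph and nonempty interval values, so it may jump at a reference level. The noise intensity $\mathfrak s\colon\R\to[0,s_*]$ is merely continuous. With $U=\ell^2$ and spatial modes $\phi_l$ such that $\sum_l\|\phi_l\|_{L^\infty}^2<\infty$, put
\[
F(t,x)=f_1(t,x)-\mathfrak h(\bar x)\,x+\mathcal U(t),\qquad\sigma(x)u=\mathfrak s(\bar x)\sum_lu_l\,\phi_l\,x.
\]

\begin{proposition}
For these data, problem \eqref{P} has a weak solution for every $x_0\in C(0)$.
\end{proposition}

\begin{proof}
Hypothesis $(\HH^C)$(a) holds, because $C(t)$ is a Lipschitz translate of a convex cone. The values of $F$ are compact and convex, and its graph in $x$ is closed as required, by compactness of $[0,h_*]$ and $\mathcal U(t)$. The other standing assumptions are immediate.

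For a bounded set $S$, the set $[0,1]S$ lies in the convex hull of $S\cup\{0\}$. So $\beta([0,1]S)\le\beta(S)$, and therefore
\[
\beta(F(t,S))\le(q(t)+h_*)\,\beta(S),\qquad\beta(\sigma(S))\le s_*\Big(\sum_l\|\phi_l\|_{L^\infty}^2\Big)^{1/2}\beta(S).
\]
Thus \eqref{mnc} holds, and Theorem~\ref{thm:main} applies.
\end{proof}

In general, $F$ and $\sigma$ are here neither compact nor Lipschitz, and they satisfy no monotonicity condition.

\section{Conclusions and future work}\label{sec:concl}

Measure-of-noncompactness conditions give weak existence for stochastic Volterra sweeping processes, with no geometric restriction on convex moving sets. For a fixed convex set, Theorem~\ref{thm:dichotomy} determines exactly which pairs of a constraint and a modulus guarantee existence.

For nonconvex sets we have needed a cone condition and bounded coefficients, neither of which is required in the deterministic theorem of \cite{JNV}. The cone condition enters only through Proposition~\ref{prop:refl}, so Proposition~\ref{prop:tight} applies to any other class of sets with a reflection operator of that kind. We have also not treated time-dependent maximal monotone operators other than normal cones. Finally, the left-hand side of $(\HH_\omega)$ can be strictly negative. It would be of interest to use this to construct stationary solutions in the absence of compactness.

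\end{document}
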